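# On the Efficiency of Real-Time Prices in Aggregative Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large charging games, a linear price that couples different time instants is known to be efficient if its matrix is symmetric and positive definite. Such a price depends on future demand. We determine how much efficiency is lost when each of the $n$ prices must be final within $h$ instants, and the total bill must match the social cost up to a relative error $\varepsilon$. Let $T=\min\{\lceil n/(h+1)\rceil,1/\varepsilon\}$. For nonnegative demand and smooth, strongly convex social costs with condition number at most a fixed $\kappa>1$, we show that i) in one game with identical vehicles, every continuous price function meeting these requirements has Wardrop price of anarchy at least $(1-o(1))(\frac{\kappa-1}{\pi}\ln T)^2$ as $T\to\infty$; ii) this bound is tight, including its leading constant; iii) for $h=0$ and small fixed $\varepsilon>0$, nonlinear prices keep the loss bounded in $n$, while linear prices cannot. For quadratic costs, demand of either sign and no budget requirement, we compute the best price of anarchy exactly.

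## I. Introduction

A standard way to coordinate a fleet of electric vehicles is to announce a price function and let each vehicle minimize its bill. The loss caused by this selfish behavior is measured by the *price of anarchy* (PoA). In [2], [3], [4], the price at an instant depends only on the demand at that instant. Paccagnan, Parise and Lygeros [1] allow it to depend on the whole demand profile $y$. Their Theorem 1 shows that, for $p(y)=Qy$ with $Q=Q^\top\succ0$, the PoA with respect to the total bill $y^\top Qy$ tends to one as the population grows, under arbitrary uniformly bounded convex constraints. This covers costs that couple different instants, such as the cost of ramping generators.

Symmetry, however, has a side effect. If the morning price depends on the demand of the previous evening, then the evening price depends on the demand of the next morning. A symmetric linear price can thus be computed in real time only if it is diagonal. It is natural to ask whether some other price function, possibly nonlinear, collects the same bill in real time and remains efficient.

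The closest work we know is by Tsitsiklis and Xu [5]. They observe that marginal cost pricing can be inefficient when fluctuations are costly, and restore efficiency by charging consumers for their effect on future costs. Perakis [6], and later Han, Sun and Ang [7], bound the PoA of a given nonseparable price in terms of the asymmetry of its Jacobian and its nonlinearity. For linear real-time prices, an upper bound of order $\ln^2n$ follows from this approach and the norm of triangular truncation [8], [9]. These results do not give a lower bound that holds for all real-time price functions.

This paper gives such a lower bound and shows that it is tight. Let $h$, $\varepsilon$, $\kappa$ and $T$ be as in the abstract. The contributions are the following.

1. We construct a game with quadratic social cost and identical vehicles, subject only to rate limits and an energy requirement. All continuous price functions with delay $h$ and budget error $\varepsilon$ induce the same Wardrop equilibrium, whose cost is at least $(1-o(1))(\frac{\kappa-1}{\pi}\ln T)^2$ times the optimum. For locally Lipschitz prices and large populations, it is also the unique Nash equilibrium. The price of [1] is asymptotically efficient in this game.
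2. We match this bound for smooth, strongly convex costs and arbitrary compact convex sets of nonnegative actions. The bound in terms of $\varepsilon$ uses a nonlinear price, and we show that linear real-time prices cannot achieve it.
3. Without a budget requirement, we find the optimal PoA for each quadratic cost and each delay, when demand may have either sign.

***Organization.*** Section II sets up the model and Section III states the results. Section IV describes the fleet behind the lower bound. The appendices contain the proofs.

***Notation.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $|\cdot|$ also for the length of an interval. For $y\in\mathbb R^n$, let $y^{[t]}=(y_1,\dots,y_t,0,\dots,0)$. Constants in $O(\cdot)$ depend only on $\kappa$, and $1/0=\infty$.

## II. Problem formulation

As in [1], each of $M$ agents chooses $x^i$ from a nonempty compact convex set $\mathcal X^i$. Except in Section III-D, we take $\mathcal X^i\subset\mathbb R^n_{\ge0}$. Given an inflexible demand $d\in\mathbb R^n_{\ge0}$, the normalized total demand is
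$$y(x)=d+\frac1M\sum_{j=1}^Mx^j .$$
Agent $i$ pays $p(y(x))^\top x^i$, and the social cost is $J(y(x))$. We let $R$ bound the norm of all feasible actions.

### A. Equilibria and social cost

**Definition 1.** A feasible $x$, with $y=y(x)$, is a *Nash equilibrium* if
$$p(y)^\top x^i\le p\big(y+(z-x^i)/M\big)^\top z\qquad\text{for all } i \text{ and } z\in\mathcal X^i .$$
It is a *Wardrop equilibrium* if $p(y)^\top x^i\le p(y)^\top z$ for all $i$ and $z\in\mathcal X^i$. It is a *social optimizer* if it minimizes $J(y(x))$. We denote the corresponding demands by $y_{\rm N}$, $y_{\rm W}$ and $y_{\rm S}$.

**Assumption 1.** The function $J$ is twice continuously differentiable, $J(0)=0$, and $b:=\nabla J(0)\ge0$. Moreover, $2I\preceq\nabla^2J(y)\preceq2\kappa I$ for all $y\ge0$, where $\kappa>1$.

The factor $2$ only fixes the unit of money. We call this class of costs $\mathcal J_\kappa$. It contains $y^\top Qy$ whenever $I\preceq Q\preceq\kappa I$.

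### B. Admissible price functions

**Definition 2.** A price function has *delay* $h$ if each $p_t(y)$ depends only on the $y_s$ with $s\le t+h$. It is *real-time* if $h=0$. For $0\le\varepsilon\le1/2$, it is *$\varepsilon$-balanced* if
$$|p(y)^\top y-J(y)|\le\varepsilon J(y)\qquad\text{for all } y\ge0 .$$
The set of continuous, $\varepsilon$-balanced functions $p:\mathbb R^n_{\ge0}\to\mathbb R^n$ with delay $h$ is denoted by $\mathcal P(J,h,\varepsilon)$.

In [1] the social cost is the total bill, which corresponds to $\varepsilon=0$. The delay restricts only the price function, and agents still choose their entire schedules at once.

## III. Price of anarchy under a bounded delay

Let $\mathrm{PoA}_{\rm W}(p,J)$ be the supremum of $J(y_{\rm W})/J(y_{\rm S})$ over all games with $J(y_{\rm S})>0$ and all their Wardrop equilibria. We say that $p$ *guarantees the factor* $\alpha$ if all equilibria of all games satisfy
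$$J(y_{\rm W})\le\alpha J(y_{\rm S}),\qquad J(y_{\rm N})\le\alpha J(y_{\rm S})+4R\,\omega_p(2R/M).\tag{1}$$
Here $\omega_p$ is the modulus of continuity of $p$ on $\{y\ge0:\|y\|\le R+\|d\|\}$. For fixed $R$ and $d$, the last term vanishes as $M\to\infty$. Throughout,
$$T=\min\{\lceil n/(h+1)\rceil,\ 1/\varepsilon\}.$$

### A. A lower bound for all price functions

**Theorem 1 (Counterexample).** *For every $\kappa>1$ there are constants $c,T_0$ with the following property. If $T\ge T_0$, there exist a cost $J(y)=y^\top Qy$ in $\mathcal J_\kappa$, a demand $d\ge0$, a set*
$$\bar{\mathcal X}=\Big\{x:\ 0\le x_t\le\tilde x_t\ \ \forall t,\ \ \textstyle\sum_tx_t\ge\theta\Big\},\qquad\tilde x\in\{0,1\}^n,\tag{2}$$
*and a schedule $x^*\in\bar{\mathcal X}$ such that, when $\mathcal X^i=\bar{\mathcal X}$ for all $i$:*

*a) For every $p\in\mathcal P(J,h,\varepsilon)$ and every $M$, the profile $(x^*,\dots,x^*)$ is the unique Wardrop equilibrium.*

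*b) If $p$ is also locally Lipschitz, this profile is the unique Nash equilibrium for all sufficiently large $M$.*

*c) Its cost satisfies*
$$\frac{J(x^*+d)}{J(y_{\rm S})}\ge\Big(\frac{\kappa-1}{\pi}\ln T-c\ln\ln T\Big)^2 .$$

**Remark 1.** The game is fixed before the price function, so the bound applies even to an operator who knows the fleet. The symmetric price $Qy$ is exactly balanced, and its PoA in this game tends to one [1, Theorem 1]. That theorem therefore has no real-time counterpart, even if one accepts a constant factor and $Q$ is arbitrarily close to the identity.

### B. Exactly balanced price functions

Let $N=\lceil n/(h+1)\rceil$ and $t_k=\min\{k(h+1),n\}$. Define
$$p_t(y)=\int_0^1\partial_tJ\big((1-s)y^{[t_{k-1}]}+s\,y^{[t_k]}\big)\,ds,\qquad t_{k-1}<t\le t_k .\tag{3}$$
This is the classical incremental cost-sharing rule across blocks of instants, with Aumann–Shapley prices inside each block (see [10]).

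**Theorem 2 (Exact balance).** *Let $J\in\mathcal J_\kappa$.*

*a) The price (3) belongs to $\mathcal P(J,h,0)$ and guarantees the factor $\big(5\kappa+\frac{\kappa-1}{\pi}\ln N\big)^2$.*

*b) For $h=0$, it is the only element of $\mathcal P(J,0,0)$.*

**Remark 2.** By b), the bound with $N=n$ holds in the model of [1] for every continuous real-time price whose bill lies in $\mathcal J_\kappa$, provided actions are nonnegative. The price need not be linear, separable or monotone.

### C. Approximately balanced price functions

**Theorem 3 (Nonlinear versus linear prices).** *Fix $\kappa>1$.*

*a) For every $n$, every $J\in\mathcal J_\kappa$ and every $0<\varepsilon\le1/2$, some $p\in\mathcal P(J,0,\varepsilon)$ guarantees the factor*
$$\Big(\frac{\kappa-1}{\pi}\ln\frac1\varepsilon+O\Big(\ln\ln\frac8\varepsilon\Big)\Big)^2 .$$

*b) Fix $0<\varepsilon<\frac{\kappa-1}{6\kappa}$. As $n\to\infty$, there are quadratic costs $J\in\mathcal J_\kappa$ for which every linear $p\in\mathcal P(J,0,\varepsilon)$ has*
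$$\mathrm{PoA}_{\rm W}(p,J)\ge\Big(\frac{\kappa-1-6\kappa\varepsilon}{\pi(1+\varepsilon)}-o(1)\Big)^2\ln^2n .$$

The set $\mathcal P(J,h,\varepsilon)$ contains both $\mathcal P(J,h,0)$ and $\mathcal P(J,0,\varepsilon)$. Theorems 1, 2a) and 3a) thus give the full trade-off.

**Corollary 1.** *For fixed $\kappa>1$ and $T\to\infty$,*
$$\sup_{J\in\mathcal J_\kappa}\ \inf_{p\in\mathcal P(J,h,\varepsilon)}\mathrm{PoA}_{\rm W}(p,J)=\Big(\frac{\kappa-1}{\pi}\ln T+O(\ln\ln T)\Big)^2 .$$

**Remark 3.** To leading order, combining a delay with a budget error is no better than using the more effective of the two. Wardrop equilibria exist for every continuous price, by Kakutani's theorem. For nonlinear prices, (1) covers all Nash equilibria but does not assert that one exists.

### D. Price functions without a budget requirement

In this subsection $J(y)=y^\top Qy$ with $Q=Q^\top\succ0$. As in [1, Theorem 1], actions may have either sign, and prices are defined on $\mathbb R^n$. We write $\mathrm{PoA}^\pm_{\rm W}$ for the corresponding supremum. For $0\le h\le n-2$, let
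$$\rho_h=\max\frac{u^\top Qv}{\sqrt{J(u)J(v)}} .$$
The maximum is over all $t$ and all nonzero $u,v$ supported on $\{1,\dots,t\}$ and $\{t+h+1,\dots,n\}$, respectively.

**Theorem 4 (No budget requirement).** *The minimum of $\mathrm{PoA}^\pm_{\rm W}(p,J)$ over continuous prices with delay $h$ is $1/(1-\rho_h^2)$. A linear price attains it.*

**Remark 4.** Full efficiency is possible in this setting exactly when $Q_{ts}=0$ for $|t-s|>h$, that is, when the price of [1] already has delay $h$. If $I\preceq Q\preceq\kappa I$, Wielandt's inequality gives $\rho_h\le\frac{\kappa-1}{\kappa+1}$, so the minimum is at most $(\kappa+1)^2/(4\kappa)$. Unbounded loss thus requires both the delay constraint and the budget constraint.

## IV. Application to charging of electric vehicles

*A ramping cost.* The effect is already visible for $n=2$. Take $J(y)=y_1^2+y_2^2+(y_2-y_1)^2$, $d=0$ and $\mathcal X^i=\{x\ge0:x_1+x_2=1\}$. The only continuous, exactly balanced real-time price is $p(y)=(2y_1,\ 2y_2-2y_1)$. The two prices are equal at $y_{\rm W}=(1/3,2/3)$, which costs $2/3$. The optimum costs $1/2$, so the ratio is $4/3$.

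*The fleet of Theorem 1.* For large $T$, put $\tau=\ln T$ and
$$m=\Big\lfloor\frac T{\tau^8}\Big\rfloor,\quad\ell=2\Big\lfloor\frac m{\tau^4}\Big\rfloor,\quad\gamma=\frac{\kappa-1}{\pi}(\ln\ell-2),\quad L=\lfloor(\gamma-1)^2\rfloor,\quad\zeta=\tau^{-4}.$$
Then $\gamma=\frac{\kappa-1}{\pi}\tau-O(\ln\tau)$, $L=O(\tau^2)$, and $m(L+1)=O(T\tau^{-6})\le T$.

Call the instants $1+k(h+1)$, $0\le k<m(L+1)$, *active*. They lie within the horizon because $T\le\lceil n/(h+1)\rceil$. Split them into $m$ consecutive *periods* of $L+1$ active instants. The first instant of a period is its *head*, and the other $L$ form its *tail*. Let $v$ and $w$ be the indicator vectors of all heads and of all tails.

Given $y$, let $u_j$ be the demand at the head of period $j$. Let $z_j$ be $L^{-1/2}$ times the total demand in its tail. Define the $\ell\times\ell$ matrices
$$H_{jk}=\frac1\ell\cot\frac{\pi(j-k+1/2)}{\ell},\qquad\Pi=I-\frac1\ell\mathbf 1\mathbf 1^\top .$$
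The matrix $H$ is a discrete Hilbert transform, the standard extremal example for triangular truncation [8], [9]. The social cost is
$$J(y)=y^\top Qy=\|y\|^2+\frac{\kappa-1}{2\ell}\sum_V\|Hu_V+\Pi z_V\|^2,\tag{4}$$
where $Q$ is symmetric and $V$ ranges over the $m-\ell+1$ windows of $\ell$ consecutive periods.

Call period $j$ *inner* if $\ell\le j\le m-\ell+1$. In (2), let $\tilde x$ indicate the instants of the inner periods, and let $\theta=m-2\ell+2$ be the number of these periods. Let $x^*$ indicate the inner heads, and set
$$d=v-x^*+\zeta(v+w).$$
For $h=0$, the vehicles are plugged in during a single interval. For $h>0$, they can charge only at every $(h+1)$-th instant of an interval.

The mechanism is as follows. When all vehicles charge at the heads, budget balance forces a price close to $1$ there. It also forces a price of about $\gamma/\sqrt L>1$ or more on the nearly empty tails. No vehicle wants to move, although spreading the load over the tails would divide the cost by about $L$.

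## V. Conclusions

For smooth, strongly convex costs and nonnegative demand, we determined to leading order the best worst-case efficiency of prices with a given delay and budget error. The efficiency of symmetric linear prices relies on their access to future demand. The lower bound is asymptotic in $T$, and its cost (4) has long memory and is not increasing in every coordinate. We have not determined the sharp rate for increasing costs, or whether Theorem 3a) can be achieved by a monotone price.

## Appendix A: Auxiliary results

The first lemma is a maximal inequality of Rademacher–Menshov type, which we use only as a tool. The usual dyadic argument gives it with a factor $\log_2(2N)$ [11]. We need the constant $1/\pi$ known from [9], so we include an energy argument in the spirit of [12].

**Lemma 1.** *Let $0=e_0\le\dots\le e_N=E$. Let $g_0=0,g_1,\dots,g_N\in\mathbb R^n$ satisfy $\|g_k-g_j\|^2\le e_k-e_j$ for $j<k$. Then*
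$$\sum_{t=1}^n\max_k\,(g_k)_t^2\le\Lambda_N^2E,\qquad\Lambda_N:=4+\frac{\ln N}{\pi}.$$

*Proof.* Put $K=2N$ and $g_{N+r}=(1-r/N)g_N$ for $0\le r\le N$, and read indices modulo $K$.

Fix $1\le r\le N$ and consider the $r$ steps from $j$ to $j+r$. Those in the first half of the cycle are consecutive. Let $\mu_j$ be their total increment of $e$, and let $r_j$ count the other steps. Then $\|g_{j+r}-g_j\|\le\sqrt{\mu_j}+r_j\sqrt E/N$. Each step occurs for exactly $r$ values of $j$, so $\sum_j\mu_j=rE$ and $\sum_jr_j^2\le r^2N$. By Minkowski's inequality,
$$S_r:=\sum_j\|g_{j+r}-g_j\|^2\le rE\big(1+\sqrt{r/N}\big)^2\le rE\big(1+3\sqrt{r/N}\big).$$

Let $c_r=(K\sin(\pi r/K))^{-2}$. For a real sequence $f_j=\sum_{q=0}^{K-1}\hat f_q\,\mathrm e^{2\pi\mathrm iqj/K}$, define
$$\mathcal E(f):=\frac12\sum_{r=1}^{K-1}c_r\sum_j(f_{j+r}-f_j)^2=\frac2K\sum_qq(K-q)|\hat f_q|^2 .$$
The equality uses Parseval's identity and $\sum_{r=1}^{K-1}\sin^2(\pi qr/K)/\sin^2(\pi r/K)=q(K-q)$. By Cauchy–Schwarz,
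$$\max_j|f_j-\hat f_0|^2\le\mathcal E(f)\sum_{q=1}^{K-1}\frac{K}{2q(K-q)}=\mathcal E(f)\sum_{q=1}^{K-1}\frac1q\le(\ln N+1.7)\,\mathcal E(f).$$

Apply this to each coordinate of $(g_j)$. Since $c_r\le(\pi r)^{-2}+K^{-2}$ for $r\le N$, the energies sum to at most
$$\sum_{r=1}^Nc_rS_r\le\frac E{\pi^2}(\ln N+7)+E\le\frac E{\pi^2}(\ln N+17).$$
The mean of the $g_j$ has norm at most $\sqrt E$. Hence the square root of the sum in the statement is at most
$$\sqrt E\,\Big(1+\tfrac1\pi\sqrt{(\ln N+1.7)(\ln N+17)}\Big)\le\sqrt E\,\Big(1+\frac{\ln N+9.35}{\pi}\Big)\le\Lambda_N\sqrt E.\qquad\square$$

We will apply Lemma 1 to the map $F$ defined by
$$\nabla J(y)=b+(\kappa+1)y+(\kappa-1)F(y).\tag{5}$$
Under Assumption 1, $F(0)=0$ and $F$ is $1$-Lipschitz on $\mathbb R^n_{\ge0}$.

The next lemma is a smoothness argument in the sense of [13].

**Lemma 2.** *Let $J\in\mathcal J_\kappa$, and let $p$ be continuous and $\varepsilon$-balanced. If $\|p(y)-b\|\le\Gamma\|y\|$ for all $y\ge0$, with $\Gamma\ge2$, then $p$ guarantees the factor $\Gamma^2/(1-\varepsilon)^2$.*

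*Proof.* Let $y$ be an equilibrium demand. Compare each agent's action with its socially optimal one, average over agents, and add $p(y)^\top d$. This gives $p(y)^\top y\le p(y)^\top y_{\rm S}+\eta$, where $\eta=0$ for Wardrop equilibria and $\eta=R\,\omega_p(2R/M)$ for Nash equilibria. Since $J(y')\ge b^\top y'+\|y'\|^2$ and $b^\top y'\ge0$ for $y'\ge0$,
$$(1-\varepsilon)J(y)\le b^\top y_{\rm S}+\Gamma\|y\|\|y_{\rm S}\|+\eta\le\frac{1-\varepsilon}2J(y)+\frac{\Gamma^2}{2(1-\varepsilon)}J(y_{\rm S})+\eta .$$
Rearranging, with $\varepsilon\le1/2$, gives (1). $\square$

**Lemma 3.** *For even $\ell$, we have $H\mathbf 1=H^\top\mathbf 1=0$ and $H^\top H=\Pi$. The absolute row and column sums of $H$ are at most $2+\ln\ell$, and*
$$\bar s:=\frac1\ell\sum_{1\le k\le j\le\ell}H_{jk}\ge\frac{\ln\ell-2}{\pi}.$$

*Proof.* Put $\phi_r=\pi(r+1/2)/\ell$. The matrix $H$ is circulant. Its eigenvalue at frequency $q$ has the same modulus as $\frac1\ell\sum_{r=0}^{\ell-1}\cot\phi_r\,\mathrm e^{-2\mathrm iq\phi_r}$. The real part of this sum vanishes because $\phi_{\ell-1-r}=\pi-\phi_r$. The imaginary part is $0$ for $q=0$. For $1\le q<\ell$ it is $-1$, since
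$$\cot\phi\,\sin2q\phi=1+2\sum_{k=1}^{q-1}\cos2k\phi+\cos2q\phi$$
and $\sum_r\cos2k\phi_r=0$ for $1\le k<\ell$. This proves the identities.

The absolute row and column sums are at most $\frac2\ell\sum_{r<\ell/2}1/\phi_r\le2+\ln\ell$.

Finally, pair $r$ with $\ell-1-r$ and use $\cot\phi\ge(1-2\phi/\pi)/\phi$ on $(0,\pi/2]$:
$$\bar s=\frac1{\ell^2}\sum_{r=0}^{\ell-1}(\ell-r)\cot\phi_r=\frac1\ell\sum_{r<\ell/2}\Big(1-\frac{2\phi_r}\pi\Big)\cot\phi_r\ge\frac1\ell\sum_{r<\ell/2}\Big(\frac1{\phi_r}-\frac4\pi\Big)\ge\frac{\ln\ell-2}\pi.\qquad\square$$

## Appendix B: Proofs of Theorems 1–4

### Proof of Theorem 1

We use the construction of Section IV. By Lemma 3, $\|Hu_V+\Pi z_V\|^2\le2(\|u_V\|^2+\|z_V\|^2)$. Each period lies in at most $\ell$ windows, and $\|u\|^2+\|z\|^2\le\|y\|^2$. Hence $I\preceq Q\preceq\kappa I$. Moreover, $J(y)=\|y\|^2$ on the span of $v$ and $w$.

Let $C$ be lower triangular, with $C_{tt}=Q_{tt}$ and $C_{ts}=2Q_{ts}$ for $s<t$. Then $C+C^\top=2Q$ and
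$$y_t(Cy)_t=J(y^{[t]})-J(y^{[t-1]}).$$
By (4) and Lemma 3, the absolute row sums of $C$ are $O(\sqrt L\ln\ell)=O(\tau^2)$.

*Step 1: every admissible price is close to $Cy$.* Let $p\in\mathcal P(J,h,\varepsilon)$ and $y\in\bar{\mathcal X}+d$. Then $\zeta\le y_t\le2$ at active instants, and $y_t=0$ elsewhere.

If $t$ is active, $y$ and $y^{[t]}$ agree up to instant $t+h$. Therefore
$$\sum_{s\le t}p_s(y)y_s=p(y^{[t]})^\top y^{[t]},$$
which is within $\varepsilon\kappa\|y\|^2$ of $J(y^{[t]})$. Subtract the same relation for the previous active instant, if there is one, and divide by $y_t$. As $\varepsilon\le1/T$,
$$|p_t(y)-(Cy)_t|\le\frac{8\kappa\varepsilon\,m(L+1)}{\zeta}=O(\tau^{-2})\qquad\text{for all active } t.\tag{6}$$

*Step 2: the prices $Cv$.* By Lemma 3, the term of a window in (4) expands as
$$\|Hu_V+\Pi z_V\|^2=u_V^\top\Pi u_V+2z_V^\top Hu_V+z_V^\top\Pi z_V .$$
An inner period occupies each of the $\ell$ positions in exactly one window. Thus, at an inner head $t$,
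$$(Cv)_t=1+\frac{\kappa-1}{2\ell}\sum_{j=1}^\ell\Big(\Pi_{jj}+2\sum_{k<j}\Pi_{jk}\Big)=1+\frac{\kappa-1}{2\ell}\mathbf 1^\top\Pi\mathbf 1=1 .$$
The head of period $k$ precedes the tail of period $j$ exactly when $k\le j$. Thus, at an instant $t$ of an inner tail,
$$(Cv)_t=\frac{\kappa-1}{\ell\sqrt L}\sum_{1\le k\le j\le\ell}H_{jk}=\frac{(\kappa-1)\bar s}{\sqrt L}\ge\frac\gamma{\gamma-1}\ge1+\frac1\gamma .$$

*Step 3: every deviation from $x^*$ is costly.* Let $y^*=x^*+d=v+\zeta(v+w)$, and let $\delta\in\bar{\mathcal X}-x^*$. The vector $\delta$ is nonpositive on inner heads, nonnegative on inner tails, and zero elsewhere. Since $\sum_t\delta_t\ge0$, the tails carry at least half of $\|\delta\|_1$. Step 2 then gives $(Cv)^\top\delta\ge\|\delta\|_1/(2\gamma)$.

Now use (6), the bound $\|\zeta C(v+w)\|_\infty=O(\tau^{-2})$, and $\delta^\top C\delta\ge0$. Since $\gamma=O(\tau)$, for large $T$ and $s\in\{0,1\}$ we obtain
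$$p(y^*+s\delta)^\top\delta\ge\Big(\frac1{2\gamma}-O(\tau^{-2})\Big)\|\delta\|_1\ge\frac{\|\delta\|_1}{4\gamma}.\tag{7}$$

**a)** By (7) with $s=0$, the profile $(x^*,\dots,x^*)$ is a Wardrop equilibrium.

For any profile, put $\delta^i=x^i-x^*$, and let $\delta$ be the average of the $\delta^i$. These vectors share a sign pattern, so $\|\delta\|_1=\frac1M\sum_i\|\delta^i\|_1$. At a Wardrop equilibrium, comparing each action with $x^*$ gives $p(y^*+\delta)^\top\delta\le0$. By (7) with $s=1$, all $\delta^i$ vanish.

**b)** Let $L_p$ be a Lipschitz constant of $p$ on $\bar{\mathcal X}+d$, and let $M>4\gamma L_pR$. A unilateral deviation from $x^*$ to $x^*+\delta$ changes the agent's bill by at least
$$p(y^*)^\top\delta-L_pR\|\delta\|_1/M\ge0 .$$
So $(x^*,\dots,x^*)$ is a Nash equilibrium.

Conversely, at any Nash equilibrium the deviation to $x^*$ gives $p(y^*+\delta)^\top\delta^i\le L_pR\|\delta^i\|_1/M$. Averaging over $i$ and using (7) shows that all $\delta^i$ vanish.

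**c)** We have $J(y^*)=\|y^*\|^2\ge m$. The schedule equal to $1/L$ on inner tails and zero elsewhere is feasible. Its total demand is $w/L+\zeta(v+w)+r$, where $r$ is the restriction of $v-w/L$ to the periods that are not inner. In particular, $\|r\|^2\le4\ell$. As $\sqrt J$ is a norm,
$$\sqrt{J(y_{\rm S})}\le\sqrt{m/L}+\zeta\sqrt{m(L+1)}+2\sqrt{\kappa\ell}=\sqrt{m/L}\,\big(1+O(1/\tau)\big).$$
Hence $\sqrt{J(y^*)/J(y_{\rm S})}\ge\sqrt L-O(1)=\frac{\kappa-1}\pi\tau-O(\ln\tau)$. $\blacksquare$

### Proof of Theorem 2

**a)** The price (3) is continuous and has delay $h$. The bill of block $k$ is $J(y^{[t_k]})-J(y^{[t_{k-1}]})$, so the total bill is $J(y)$.

The vector $y^{[t_{k-1}]}$ vanishes on block $k$. By (5), for $t$ in that block,
$$p_t(y)=b_t+(\kappa-1)F_t(y^{[t_{k-1}]})+r_t,\qquad r_t:=p_t(y)-\partial_tJ(y^{[t_{k-1}]}).$$
Since $\nabla J$ is $2\kappa$-Lipschitz, the restriction of $r$ to block $k$ has norm at most $\kappa\|y^{[t_k]}-y^{[t_{k-1}]}\|$. Thus $\|r\|\le\kappa\|y\|$. Lemma 1, with $g_k=F(y^{[t_k]})$ and $e_k=\|y^{[t_k]}\|^2$, gives
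$$\|p(y)-b\|\le\big(\kappa+(\kappa-1)\Lambda_N\big)\|y\|\le\Big(5\kappa+\frac{\kappa-1}\pi\ln N\Big)\|y\| .$$
Lemma 2 completes the proof.

**b)** Let $p\in\mathcal P(J,0,0)$. Balance at $y^{[t]}$ and at $y^{[t-1]}$ gives $p_t(y)y_t=J(y^{[t]})-J(y^{[t-1]})$. This determines $p_t(y)$ for $y_t>0$, and continuity determines it for $y_t=0$. $\blacksquare$

### Proof of Theorem 3

**a)** We measure time by the accumulated squared demand. The price uses a marginal cost that is updated only when this clock has grown by a factor $1+\nu$, where $\nu=\varepsilon/(2\kappa)$. The resulting deficit is collected during the next stage.

*Construction.* Put $E_t=\|y^{[t]}\|^2$ and $E=\|y\|^2$. For $e\ge0$, define $Y(e)\in\mathbb R^n_{\ge0}$ by
$$Y_t(e)=\frac{\big|[0,e]\cap[E_{t-1},E_t]\big|}{y_t},$$
with $Y_t(e)=0$ if $y_t=0$. Then $0\le Y(e)\le y$, $Y(0)=0$, and $Y(e)=y$ for $e\ge E$. For fixed $e$, the vector $Y(e)$ is continuous in $y$. For $e\le E_t$, it is determined by $y_1,\dots,y_t$. Since $[E_{t-1},E_t]$ has length $y_t^2$,
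$$\|Y(e')-Y(e)\|^2\le|e'-e| .\tag{8}$$

Fix an offset $\xi\in[0,1)$. For $j\in\mathbb Z$, let $e_j=(1+\nu)^{j+\xi}$ and $Y^j=Y(e_j)$, and set
$$D_j=J(Y^{j+1})-J(Y^j)-\nabla J(Y^j)^\top(Y^{j+1}-Y^j),\qquad\lambda_j=\frac{D_{j-1}}{e_{j+1}-e_j}.$$
By Assumption 1 and (8), $0\le D_j\le\kappa\nu e_j$ and $0\le\lambda_j\le\kappa$. Let $\psi_t(0)=b_t$, and let $\psi_t(e)=\partial_tJ(Y^j)+\lambda_jy_t$ for $e\in[e_j,e_{j+1})$. Define
$$p^\xi_t(y)=\int_0^1\psi_t(E_{t-1}+sy_t^2)\,ds,\qquad p(y)=\int_0^1p^\xi(y)\,d\xi .$$
Only vectors $Y^j$ with $e_j\le E_t$ enter $p_t^\xi$, so $p$ is a real-time price.

*Balance.* Let $y\ne0$, and choose $k$ with $e_k\le E<e_{k+1}$. A change of variables gives
$$p_t^\xi(y)y_t=\sum_{j\le k}\Big(\partial_tJ(Y^j)\,(Y^{j+1}_t-Y^j_t)+\lambda_j\big|[e_j,e_{j+1}]\cap[E_{t-1},E_t]\big|\Big).$$
The series converges absolutely by (8). Sum over $t$ and compare with $J(y)=\sum_{j\le k}\big(J(Y^{j+1})-J(Y^j)\big)$. This yields
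$$J(y)-p^\xi(y)^\top y=D_k+\frac{e_{k+1}-E}{e_{k+1}-e_k}\,D_{k-1}\in[0,\,2\kappa\nu E]\subseteq[0,\,\varepsilon J(y)].$$
Averaging over $\xi$ shows that $p$ is $\varepsilon$-balanced.

*Size.* By (5),
$$|p^\xi_t(y)-b_t|\le(2\kappa+1)y_t+(\kappa-1)\sup_{j\le k}|F_t(Y^j)| .$$
Let $N=\lceil\nu^{-1}\ln\nu^{-1}\rceil$. Split the indices $j\le k$ into the runs $k-(i+1)N<j\le k-iN$, for $i\ge0$. By (8), Lemma 1 applies to the vectors $F(Y^j)$ of each run, preceded by $F(Y(0))=0$. Therefore
$$\sum_t\sup_{j\le k}F_t(Y^j)^2\le\Lambda_N^2\sum_{i\ge0}e_{k-iN}\le\frac{\Lambda_N^2E}{1-(1+\nu)^{-N}}\le\Lambda_N^2E\Big(1+\frac1{N\nu}\Big).$$
Together with $p(0)=b$, this gives $\|p(y)-b\|\le\Gamma\|y\|$ for all $y\ge0$, where
$$\Gamma=2\kappa+1+(\kappa-1)\Lambda_N\sqrt{1+1/\ln\nu^{-1}}=\frac{\kappa-1}\pi\ln\frac1\varepsilon+O\Big(\ln\ln\frac8\varepsilon\Big).$$

*Continuity.* Fix $t$ and $y$, and first suppose $E_t>0$. For almost every $(s,\xi)$, the number $E_{t-1}+sy_t^2$ is positive and differs from every $e_j$. The integrand defining $p_t$ is then continuous at $y$. It is also uniformly bounded near $y$, so $p_t$ is continuous at $y$ by dominated convergence.

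If $E_t=0$, continuity at $y$ follows from $|p_t(y')-b_t|=|p_t(y'^{[t]})-b_t|\le\Gamma\|y'^{[t]}\|$.

Lemma 2 now gives the claim, since $\Gamma/(1-\varepsilon)=\Gamma+O(1)$.

**b)** Take the cost (4) constructed with $h=0$ and $T=n$, and let $C$ be as in the proof of Theorem 1. A linear $p\in\mathcal P(J,0,\varepsilon)$ has the form $(C+\Delta)y$ with $\Delta$ lower triangular.

The matrix $S=(\Delta+\Delta^\top)/2$ satisfies $|y^\top Sy|\le\varepsilon\kappa\|y\|^2$ for $y\ge0$. For general $y$, with positive and negative parts $y_\pm$,
$$y^\top Sy=2y_+^\top Sy_++2y_-^\top Sy_--(y_++y_-)^\top S(y_++y_-).$$
Hence $\|S\|\le3\varepsilon\kappa$. As $(\Delta v)_t=(Sv^{[t]})_t+(Sv^{[t-1]})_t$, Lemma 1 gives $\|\Delta v\|\le6\varepsilon\kappa\Lambda_n\sqrt m$.

Put $\hat w=w/\sqrt L$, so that $J(\hat w)=\|\hat w\|^2=m=J(v)$. By the computation of Step 2, each window contributes $(\kappa-1)\bar s\ge\gamma$ to $\hat w^\top Cv$. Thus $p(v)^\top\hat w\ge\gamma'm$, where
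$$\gamma'=(1-\ell/m)\gamma-6\varepsilon\kappa\Lambda_n=\Big(\frac{\kappa-1-6\kappa\varepsilon}{\pi}-o(1)\Big)\ln n .$$
Balance gives $p(v)^\top v\le(1+\varepsilon)m$.

Let $d=0$, and let every $\mathcal X^i$ be the segment from $v$ to $(1+\varepsilon)\hat w/\gamma'$. Then $(v,\dots,v)$ is a Wardrop equilibrium. Its cost is $\gamma'^2/(1+\varepsilon)^2$ times that of the other endpoint. $\blacksquare$

### Proof of Theorem 4

*Lower bound.* Take $d=0$ and identical agents.

Suppose $p(0)\ne0$. Then $v=-s\,p(0)$ satisfies $p(v)^\top v<0$ for small $s>0$. For any $\eta\in(0,1)$, the point $v$ is a Wardrop equilibrium on the segment from $v$ to $\eta v$, with ratio $\eta^{-2}$. The PoA is then infinite.

Suppose $p(0)=0$. Choose $t,u,v$ attaining $\rho_h$, with $J(u)=J(v)=1$. The delay condition gives $p_s(v)=p_s(0)=0$ for $s\le t$, so $p(v)^\top u=0$. Hence $v$ is a Wardrop equilibrium on the segment from $v$ to $v-\rho_hu$. The bound follows from $J(v-\rho_hu)=1-\rho_h^2$.

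*Upper bound.* Arveson's distance formula [14] states that the spectral distance from a square matrix to the lower triangular matrices is the largest norm of a corner formed by its rows $\le k$ and columns $>k$.

Write $Q=AA^\top=B^\top B$ with $A,B$ lower triangular, and put $U=A^{-1}QB^{-1}$. The maps $A^{-\top}$ and $B^{-1}$ are isometries from $\|\cdot\|$ to $\sqrt J$. They preserve the vectors supported on an initial segment and on a final segment, respectively. The largest norm of a corner of $U$ with rows $\le t$ and columns $>t+h$ is therefore $\rho_h$.

Apply the formula to $U$ padded with $h$ zero rows on top and $h$ zero columns on the right. Taking real parts if necessary, we obtain a real $n\times n$ matrix $X$ with $X_{ts}=0$ for $s>t+h$ and $\|U-X\|\le\rho_h$. The price $p(y)=AXBy$ has delay $h$, and
$$|\delta^\top(Qy-p(y))|\le\rho_h\sqrt{J(\delta)J(y)}\qquad\text{for all }\delta,y .$$
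Take $y=y_{\rm W}$ and $\delta=y_{\rm S}-y_{\rm W}$, so that $\delta^\top p(y)\ge0$. Then
$$J(y_{\rm S})=J(y)+2\delta^\top Qy+J(\delta)\ge J(y)-2\rho_h\sqrt{J(\delta)J(y)}+J(\delta)\ge(1-\rho_h^2)J(y).\qquad\blacksquare$$

## References

[1] D. Paccagnan, F. Parise, and J. Lygeros, "On the efficiency of Nash equilibria in aggregative charging games," arXiv:1803.02583, 2018.

[2] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Transactions on Control Systems Technology*, vol. 21, no. 1, 2013.

[3] L. Deori, K. Margellos, and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," arXiv:1612.01342, 2016.

[4] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622, 2017.

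[5] J. N. Tsitsiklis and Y. Xu, "Pricing of fluctuations in electricity markets," arXiv:1207.2848, 2012.

[6] G. Perakis, "The 'price of anarchy' under nonlinear and asymmetric costs," *Mathematics of Operations Research*, vol. 32, no. 3, 2007.

[7] D. Han, J. Sun, and M. Ang, "New bounds for the price of anarchy under nonlinear and asymmetric cost," *Optimization*, vol. 63, no. 2, 2014.

[8] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, 1970.

[9] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra and its Applications*, vol. 170, 1992.

[10] E. Friedman and H. Moulin, "Three methods to share joint costs or surplus," *Journal of Economic Theory*, vol. 87, no. 2, 1999.

[11] R. J. Serfling, "Moment inequalities for the maximum cumulative sum," *Annals of Mathematical Statistics*, vol. 41, no. 4, 1970.

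[12] A. M. Garsia, E. Rodemich, and H. Rumsey, "A real variable lemma and the continuity of paths of some Gaussian processes," *Indiana University Mathematics Journal*, vol. 20, 1970.

[13] T. Roughgarden, "Intrinsic robustness of the price of anarchy," in *Proceedings of the 41st ACM Symposium on Theory of Computing*, 2009.

[14] W. Arveson, "Interpolation problems in nest algebras," *Journal of Functional Analysis*, vol. 20, no. 3, 1975.
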